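# Exact range of constant extrapolation in a subgradient extragradient procedure for bilevel split variational inequality under cyclic and random orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The triple-adaptive subgradient extragradient rule of Ceng, Ghosh, Shehu, and Yao solves a bilevel split pseudomonotone variational inequality constrained by finitely many nonexpansive mappings. It visits these mappings cyclically and extrapolates their images, under a safeguard that makes the extrapolation negligible compared with the viscosity weight $\beta_t$. We determine when the safeguard can be dropped. Fix an extrapolation parameter $\alpha>0$ and an averaging parameter $\gamma\in(0,1)$, and let the order of the mappings be a function of a stationary irreducible finite Markov chain. The rule then converges in mean square, for all problems, admissible weights, and starting points, if and only if two conditions hold. First, $(1-\gamma)\alpha<\gamma$. Second, after every finite history, each index is at most $1+1/\alpha$ times as likely to be used two steps ahead as one step ahead. Independent sampling always satisfies the second condition. With at least two mappings, every periodic order and random reshuffling violate it for every $\alpha>0$. When only the second condition fails, we construct finite-dimensional examples with firmly nonexpansive mappings in which the iterates converge to a wrong point with probability arbitrarily close to one. Finally, two half-planes show that the tolerance $o(\beta_t)$ in the original cyclic rule cannot be raised to $c\beta_t$ for any $c>0$.

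**MSC:** 47H09; 47J25; 65K15; 60J10

**Keywords:** Subgradient extragradient process; Bilevel split variational inequality problem; Extrapolation step; Nonexpansive mapping; Markov order; Random reshuffling; Counterexample

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_1$, with metric projection $P_C$. For $A:\mathcal H_1\to\mathcal H_1$, the variational inequality problem asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Its solution set is written $\mathrm{VI}(C,A)$. The extragradient method of Korpelevich [1] uses two projections onto $C$ per iteration. The subgradient extragradient method of Censor et al. [2] replaces the second by a projection onto a half-space.

Building on the split problem of [3], Ceng et al. [4] studied the following *bilevel split pseudomonotone variational inequality problem* (BSPVIP). Let $T:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator into a second Hilbert space, let $S$ be demimetric on $\mathcal H_2$, and let $S_1,\dots,S_N$ be nonexpansive on $\mathcal H_1$. With $\mathrm{Fix}$ denoting the fixed point set, put

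$$\Xi:=\Big\{z\in \mathrm{VI}(C,A)\cap\bigcap_{j=1}^N\mathrm{Fix}(S_j):\ Tz\in\mathrm{Fix}(S)\Big\}.$$

Given a strongly monotone mapping $F$, a contraction $f$, and $\rho>0$, the problem is to

$$\text{find } q^*\in\Xi \text{ such that }\quad\langle(\rho F-f)q^*,z-q^*\rangle\ge0\quad\forall z\in\Xi. \tag{1.1}$$

Their method extends one from [5]. In it, $i_t$ runs cyclically through $1,\dots,N$.

**Algorithm 1.1** (See [4, Algorithm 3.1])

**Initialization:** Take $\lambda_1,\epsilon>0$, $\mu\in(0,1)$, $\alpha\in[0,1)$, and $x_0,x_1\in\mathcal H_1$.

*Step 1.* Choose $0\le\alpha_t\le\bar\alpha_t:=\min\{\alpha,\varepsilon_t/\|x_t-x_{t-1}\|\}$, where $\bar\alpha_t=\alpha$ if $x_t=x_{t-1}$.

*Step 2.* Put $w_t=S_{i_t}x_t+\alpha_t(S_{i_t}x_t-S_{i_t}x_{t-1})$ and $y_t=P_C(w_t-\lambda_tAw_t)$.

*Step 3.* With $C_t=\{y:\langle w_t-\lambda_tAw_t-y_t,y_t-y\rangle\ge0\}$, put $v_t=P_{C_t}(w_t-\lambda_tAy_t)$ and $z_t=v_t-\sigma_tT^*(I-S)Tv_t$. Here $\{\sigma_t\}\subset[0,\infty)$ is bounded and, $\tau$ being the demimetric constant of $S$,

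$$\epsilon\le\sigma_t\le\frac{(1-\tau)\|(I-S)Tv_t\|^2}{\|T^*(I-S)Tv_t\|^2}-\epsilon\quad\text{if }Tv_t\ne STv_t. \tag{1.2}$$

*Step 4.* Put $x_{t+1}=\beta_tf(x_t)+\gamma_tx_t+((1-\gamma_t)I-\beta_t\rho F)z_t$ and

$$\lambda_{t+1}=\begin{cases}\min\Big\{\mu\dfrac{\|w_t-y_t\|^2+\|v_t-y_t\|^2}{2\langle Aw_t-Ay_t,v_t-y_t\rangle},\lambda_t\Big\}&\text{if }\langle Aw_t-Ay_t,v_t-y_t\rangle>0,\\ \lambda_t&\text{otherwise.}\end{cases}$$

The strong convergence theorem of [4] assumes $\varepsilon_t=o(\beta_t)$. Step 1 is then a safeguard that reduces the extrapolation to a negligible error. We ask how far it can be relaxed.

When the *iterates* are extrapolated, it has been known since Alvarez and Attouch [6] that a small constant parameter can be used without a safeguard; see also [7]. Cortild and Peypouquet [8] treat, among other schemes,

$$x_{t+1}=\gamma x_t+(1-\gamma)T_t\big(x_t+\alpha(x_t-x_{t-1})\big),\qquad \alpha\in[0,1].$$

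For an asymptotically demiclosed family of quasi-nonexpansive mappings $T_t$ with a common fixed point, they obtain weak convergence when

$$(1-\gamma)\alpha<\gamma. \tag{C1}$$

This bound does not depend on the order of the mappings. Step 2 above instead extrapolates two *images* under the same mapping, as the variance-reduced momentum of Cutkosky and Orabona [9] does with gradient steps. We show that the order then becomes decisive.

We take $\alpha_t\equiv\alpha>0$ and $\gamma_t\equiv\gamma$, and allow $\{i_t\}$ to be any function of a stationary irreducible finite Markov chain that takes all $N$ values. For a word $W$ of length $m$ in the letters $1,\dots,N$ and a letter $j$, write

$$p(Wj)=\mathbb P\big((i_1,\dots,i_m)=W,\ i_{m+1}=j\big),\qquad p(W{*}j)=\mathbb P\big((i_1,\dots,i_m)=W,\ i_{m+2}=j\big).$$

Our main result, Theorem 4.2, states that $\mathbb E\|x_t-q^*\|^2\to0$ for all problems, admissible weights, and starting points if and only if (C1) holds and

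$$\alpha\,p(W{*}j)\le(1+\alpha)\,p(Wj)\quad\text{for all } W\text{ and } j. \tag{C2}$$

For a Markov order with transition matrix $P$, condition (C2) reads $\alpha P^2\le(1+\alpha)P$ entrywise. It always holds for independent sampling. If $N\ge2$, it fails for every $\alpha>0$ under the cyclic order, any other periodic order, and random reshuffling.

The reason for (C2) is that each iterate $x_t$ is used twice. It enters $w_t$ through $S_{i_t}$ with weight $1+\alpha$, and it enters $w_{t+1}$ through $S_{i_{t+1}}$ with weight $-\alpha$. A violated constraint therefore attracts at the first use and repels at the second. To prove necessity, we construct mappings for which the iterate records the recent indices, so that the $j$th constraint acts only just after the word $W$.

Section 2 collects the tools. Section 3 proves sufficiency. Section 4 proves necessity and compares the criterion with earlier results. Section 5 gives a planar example for Algorithm 1.1 itself.

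## 2 Preliminaries

A self-mapping $U$ of a real Hilbert space $\mathcal H$ is called:

(i) nonexpansive if it is 1-Lipschitz;

(ii) $\omega$-averaged, for $\omega\in(0,1]$, if $U=(1-\omega)I+\omega U'$ with $U'$ nonexpansive, and firmly nonexpansive if this holds with $\omega=1/2$;

(iii) $\eta$-strongly monotone if $\langle Ux-Uy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(iv) pseudomonotone if $\langle Ux,y-x\rangle\ge0$ implies $\langle Uy,y-x\rangle\ge0$;

(v) $\tau$-demimetric, for $\tau<1$, if $\langle x-Ux,x-z\rangle\ge\frac{1-\tau}2\|x-Ux\|^2$ for all $x$ and all $z\in\mathrm{Fix}(U)\neq\emptyset$.

We say that $I-U$ is demiclosed at zero if $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$ imply $Ux=x$. We often use the identity

$$\|ax+(1-a)y\|^2=a\|x\|^2+(1-a)\|y\|^2-a(1-a)\|x-y\|^2,\qquad a\in\mathbb R. \tag{2.1}$$

**Lemma 2.1** (See [4, Lemmas 2.3 and 2.5]) *If $U$ is nonexpansive with a fixed point, then $I-U$ is demiclosed at zero. If $A$ is continuous and pseudomonotone, then $z\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.*

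**Lemma 2.2** (See [10]) *Let $a_t\ge0$ and $a_{t+1}\le(1-k_t)a_t+k_tb_t$, where $k_t\in[0,1]$ and $\sum k_t=\infty$. If $\limsup b_t\le0$ or $\sum|k_tb_t|<\infty$, then $a_t\to0$.*

**Lemma 2.3** (Runge's theorem, see [11, Chap. 13]) *A holomorphic function on a simply connected plane domain is a locally uniform limit of polynomials.*

A *finite-state order* is a sequence $i_t=\ell(X_t)$, $t\ge1$. Here $\{X_t\}$ is a stationary irreducible Markov chain, possibly periodic, on a finite set $\mathcal X$, and $\ell:\mathcal X\to\{1,\dots,N\}$ is onto. Independent sampling, irreducible Markov orders, and periodic orders are of this form. So is random reshuffling, which uses a fresh uniform permutation in each pass; its state is the current permutation and the position in it.

**Lemma 2.4** *Let $\{i_t\}$ be a finite-state order.*

(i) *There are $n_0\ge1$ and $p_0>0$ such that $\sum_{n=0}^{n_0-1}\mathbb P(i_{t+n}=j\mid i_1,\dots,i_{t-1})\ge p_0$ for all $j$ and $t\ge2$.*

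(ii) *Let $Z_t$ be a fixed function of $(i_{t-k},\dots,i_t)$ with mean $\Delta>0$. There are $c,M>0$ such that $\mathbb P\big(\sum_{n=t+1}^{t+l}Z_n<\Delta l/2\big)\le Me^{-cl}$ for all $t\ge k$ and $l\ge1$.*

*Proof* From any value of $X_{t-1}$, a state with label $j$ is reached with positive probability after between $1$ and $n_0:=|\mathcal X|$ steps. This gives (i).

For (ii), note that $Y_t=(X_{t-k},\dots,X_t)$ is a stationary irreducible chain on the paths of positive probability. If $\tilde P$ is its transition matrix, the range of $I-\tilde P$ consists of the functions with mean zero. So $Z_t-\Delta=h(Y_t)-(\tilde Ph)(Y_t)$ for some $h$. The centered sum is thus a martingale with bounded increments plus a bounded term, and the Azuma–Hoeffding inequality applies. □

## 3 Convergence analysis

We keep the assumptions of [4] on the problem and on the weights:

- $T\ne0$ is bounded and linear, $S$ is $\tau$-demimetric, and $I-S$ is demiclosed at zero.
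- $A$ is pseudomonotone and $L$-Lipschitz on $\mathcal H_1$, and $\|Az\|\le\liminf\|Au_k\|$ whenever $\{u_k\}\subset C$ and $u_k\rightharpoonup z$.
- $S_1,\dots,S_N$ are nonexpansive, and $\Xi\ne\emptyset$.
- $f$ is $\nu$-Lipschitz, $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, $0<\rho<2\eta/\kappa^2$, and $\nu<\zeta:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$.
- The weights are *admissible*: $0<\beta_t<1-\gamma$, $\beta_t\to0$, and $\sum\beta_t=\infty$.

Since $I-\rho F$ is $(1-\zeta)$-Lipschitz, $G:=\rho F-f$ is Lipschitz and $(\zeta-\nu)$-strongly monotone. Problem (1.1) has a unique solution $q^*$ [4, proof of Lemma 3.4].

**Algorithm 3.1** (*Constant extrapolation under a finite-state order*)

**Initialization:** Take $\alpha>0$, $\gamma,\mu\in(0,1)$, $\lambda_1>0$, $0<\epsilon\le\bar\sigma$, a finite-state order $\{i_t\}$, and $x_0,x_1\in\mathcal H_1$.

**Iterative steps:** Perform Steps 2–4 of Algorithm 1.1 with $\alpha_t=\alpha$ and $\gamma_t=\gamma$. The step size $\sigma_t\in[0,\bar\sigma]$ satisfies (1.2) and is determined by $i_1,\dots,i_t$.

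*Remark 3.1* The choice $\sigma_t=\epsilon$ satisfies (1.2) if $2\epsilon\|T\|^2\le1-\tau$. Both $x_t$ and $\lambda_t$ are functions of $(i_1,\dots,i_{t-1})$, so all expectations below are finite sums.

From now on, $\theta:=(1-\gamma)\alpha$. Condition (C1) says that $\theta<\gamma$, or equivalently that $(1-\gamma)(1+\alpha)<1$. The following quadratic form is of the type used in [6–8].

**Lemma 3.1** *Assume (C1). Put $c_0=\frac\gamma{1-\gamma}-\theta(1+\alpha)$ and*

$$Q(x,x')=\|x\|^2-\theta\|x'\|^2+\frac{\gamma}{1-\gamma}\|x-x'\|^2.$$

*Then $c_0>0$ and, with $\bar x=x+\alpha(x-x')$,*

$$Q(x,x')=(\gamma-\theta)\|x\|^2+(1-\gamma)\|\bar x\|^2+c_0\|x-x'\|^2, \tag{3.1}$$

$$Q(\gamma x+(1-\gamma)z,x)=(\gamma-\theta)\|x\|^2+(1-\gamma)\|z\|^2. \tag{3.2}$$

*In particular, $\sqrt Q$ is a norm equivalent to the product norm. For a linear map $B$, the map $\mathcal M_B(x,x')=(\gamma x+(1-\gamma)B\bar x,x)$ satisfies*

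$$Q(\mathcal M_B(x,x'))=Q(x,x')-c_0\|x-x'\|^2-(1-\gamma)\big(\|\bar x\|^2-\|B\bar x\|^2\big). \tag{3.3}$$

*Proof* We have $c_0>0$ because $\theta<\gamma$ and $1+\alpha<1/(1-\gamma)$. Identities (3.1) and (3.2) follow from (2.1) with $a=1+\alpha$ and $a=\gamma$. Subtracting them gives (3.3). □

The next lemma absorbs the random decreases of $\lambda_t$ into a weight. Put

$$R_t=\|w_t-y_t\|^2+\|v_t-y_t\|^2+\|T^*(I-S)Tv_t\|^2.$$

**Lemma 3.2** *There are constants $c_1,\underline\pi>0$ and a nonincreasing sequence $\pi_t\in[\underline\pi,1]$, with $\pi_t$ a function of $(i_1,\dots,i_{t-1})$, such that*

$$\pi_{t+1}\big(\|z_t-q^*\|^2+c_1R_t\big)\le\pi_t\|w_t-q^*\|^2.$$

*Proof* We use Lemmas 3.1 and 3.3 and inequality (3.16) of [4], whose proofs do not depend on how $w_t$ is formed. They give $\lambda_t\ge\lambda_{t+1}\ge\min\{\lambda_1,\mu/L\}$ and

$$\|z_t-q^*\|^2\le\|w_t-q^*\|^2-\Big(1-\mu\frac{\lambda_t}{\lambda_{t+1}}\Big)\big(\|w_t-y_t\|^2+\|v_t-y_t\|^2\big)-\epsilon^2\|T^*(I-S)Tv_t\|^2.$$

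Since $q^*=P_C(q^*-\lambda_tAq^*)$, we have $\|w_t-y_t\|\le(2+\lambda_1L)\|w_t-q^*\|$. Since $y_t=P_{C_t}(w_t-\lambda_tAw_t)$, we have $\|v_t-y_t\|\le\lambda_1L\|w_t-y_t\|$. Hence $\|w_t-y_t\|^2+\|v_t-y_t\|^2\le M_0\|w_t-q^*\|^2$ for a constant $M_0\ge1$. With $c_1=\min\{1-\mu,\epsilon^2\}$, Bernoulli's inequality yields

$$\|z_t-q^*\|^2+c_1R_t\le\Big[1+M_0\Big(\frac{\lambda_t}{\lambda_{t+1}}-1\Big)\Big]\|w_t-q^*\|^2\le\Big(\frac{\lambda_t}{\lambda_{t+1}}\Big)^{M_0}\|w_t-q^*\|^2.$$

Take $\pi_t=(\lambda_t/\lambda_1)^{M_0}$. □

Define

$$\Phi_t=\max\{0,\langle Gq^*,q^*-x_t\rangle\},\qquad U_t=R_t+\|w_t-x_t\|^2+\sum_{j=1}^N\|x_t-S_jx_t\|^2.$$

**Lemma 3.3** *For all $M,\delta>0$, there is $\delta'>0$ such that, for every $t$ and every realization of the order, $\|x_t-q^*\|\le M$ and $U_t\le\delta'$ imply $\Phi_t\le\delta$.*

*Proof* We adapt [4, Lemma 3.5]. If the claim fails, there are tuples $(x^k,w^k,y^k,v^k)$ produced by the algorithm, with $U$-values tending to zero, such that $x^k\rightharpoonup z$ and $\langle Gq^*,q^*-z\rangle\ge\delta$. Then $w^k,y^k,v^k\rightharpoonup z$, so $z\in C$. By Lemma 2.1, $z\in\bigcap_j\mathrm{Fix}(S_j)$. Also,

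$$\tfrac{1-\tau}2\|(I-S)Tv^k\|^2\le\langle T^*(I-S)Tv^k,v^k-q^*\rangle\to0,$$

so $Tz\in\mathrm{Fix}(S)$.

If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise, $\liminf\|Ay^k\|>0$. Fix $y\in C$. The projection inequality for $y^k$, the lower bound on the step sizes, and $w^k-y^k\to0$ give numbers $\delta_k\to0$ with $\langle Ay^k,y-y^k\rangle+\delta_k\ge0$. The points $u^k=y+\delta_kAy^k/\|Ay^k\|^2$ converge to $y$ and satisfy $\langle Ay^k,u^k-y^k\rangle\ge0$. By pseudomonotonicity, $\langle Au^k,u^k-y^k\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. Lemma 2.1 again gives $z\in\mathrm{VI}(C,A)$.

Thus $z\in\Xi$, which contradicts (1.1). □

**Theorem 3.1** *Under the above assumptions, if (C1) and (C2) hold, then Algorithm 3.1 satisfies $\mathbb E\|x_t-q^*\|^2\to0$.*

*Proof* Put $d_t=\|x_t-x_{t-1}\|^2$, $Q_t=Q(x_t-q^*,x_{t-1}-q^*)$, and

$$g_j(x)=\|x-q^*\|^2-\|S_jx-q^*\|^2\in[0,\|x-q^*\|^2].$$

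Define

$$E_t=Q_t+\theta g_{i_t}(x_{t-1}),\qquad e_t=\mathbb E\big[\pi_tE_t-\tfrac12\underline\pi c_0d_t\big],\qquad D_t=\mathbb E[d_t+R_t].$$

By (3.1), $e_t\ge\frac12\underline\pi\,\mathbb EQ_t$, so it suffices to prove $e_t\to0$. Below, $c$ and $M$ denote positive deterministic constants that may change from line to line. Only $M_\delta$ depends on $\delta$.

*Step 1.* We show that, for every $\delta>0$ and all large $t$,

$$(1+c\beta_t)e_{t+1}\le e_t-cD_t+2\beta_t(\mathbb E\Phi_t+\delta). \tag{3.4}$$

By (2.1) and nonexpansiveness,

$$\|w_t-q^*\|^2\le\|x_t+\alpha(x_t-x_{t-1})-q^*\|^2+\alpha g_{i_t}(x_{t-1})-(1+\alpha)g_{i_t}(x_t).$$

Together with (3.1), this gives

$$(\gamma-\theta)\|x_t-q^*\|^2+(1-\gamma)\|w_t-q^*\|^2\le E_t-c_0d_t-(1-\gamma)(1+\alpha)g_{i_t}(x_t). \tag{3.5}$$

Write $u_t=f(x_t)-\rho Fz_t$, so that $x_{t+1}=\gamma x_t+(1-\gamma)z_t+\beta_tu_t$. By (3.2),

$$Q_{t+1}=(\gamma-\theta)\|x_t-q^*\|^2+(1-\gamma)\|z_t-q^*\|^2+\beta_tJ_t,\qquad J_t:=2\langle u_t,z_t-q^*\rangle+\frac{\beta_t\|u_t\|^2}{1-\gamma}.$$

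Lemma 3.2, inequality (3.5), and $\pi_{t+1}\le\pi_t$ now yield

$$\begin{aligned}\pi_{t+1}E_{t+1}\le{}&\pi_tE_t-\underline\pi c_0d_t-cR_t+\beta_t\pi_{t+1}J_t\\&+(1-\gamma)\pi_t\big[\alpha g_{i_{t+1}}(x_t)-(1+\alpha)g_{i_t}(x_t)\big].\end{aligned} \tag{3.6}$$

Both $\pi_t$ and $x_t$ are functions of $W=(i_1,\dots,i_{t-1})$. So the last term has expectation

$$(1-\gamma)\sum_{W,j}\pi_t(W)\,g_j(x_t(W))\big[\alpha p(W{*}j)-(1+\alpha)p(Wj)\big],$$

which is nonpositive by (C2).

To estimate $J_t$, let $a=\|x_t-q^*\|$ and $b=\|z_t-x_t\|$. Then $\|u_t+Gx_t\|\le\rho\kappa b$ and $\|u_t\|\le M(1+a+b)$. From $(1-\gamma)(z_t-x_t)=x_{t+1}-x_t-\beta_tu_t$, we get for large $t$

$$b^2\le M\big(d_{t+1}+\beta_t^2(1+a^2)\big). \tag{3.7}$$

Strong monotonicity of $G$, Young's inequality, and (3.7) give, for large $t$,

$$\begin{aligned}J_t&\le-2(\zeta-\nu)a^2+2\Phi_t+Mb(1+a+b)+M\beta_t(1+a^2+b^2)\\&\le-(\zeta-\nu)a^2+2\Phi_t+2\delta+M_\delta d_{t+1}.\end{aligned}$$

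Since $E_{t+1}\le M(a^2+d_{t+1})$, it follows that

$$\pi_{t+1}J_t\le-c\pi_{t+1}E_{t+1}+2\Phi_t+2\delta+M_\delta d_{t+1}.$$

Insert this in (3.6) and take expectations. Once $\beta_tM_\delta\le\frac12\underline\pi c_0$, we obtain (3.4).

By (3.2), $\mathbb E\Phi_t\le M\sqrt{e_{t+1}}$. So (3.4) with $\delta=1$ implies $(1+c\beta_t/2)e_{t+1}\le e_t+M\beta_t$. Hence $\{e_t\}$ is bounded, and so are $\{\mathbb E\|x_t-q^*\|^2\}$, $\{\mathbb E\Phi_t^2\}$, and $\{D_t\}$.

*Step 2.* With $n_0$ from Lemma 2.4, we show that, for every $\delta>0$ and all large $t$,

$$\mathbb E\Phi_t\le\delta+M_\delta\sum_{n=0}^{n_0}D_{t+n}. \tag{3.8}$$

As $\mathbb E\Phi_t$ is bounded, it suffices to prove that $\mathbb E\Phi_t\to0$ along any subsequence on which the sum tends to zero. Consider such a subsequence, and let $0\le n<n_0$.

By (3.7), $z_{t+n}-x_{t+n}\to0$ in $L^2$. Moreover, $\|w_s-z_s\|^2\le MR_s$ and $\|w_s-S_{i_s}x_s\|^2\le\alpha^2d_s$ for all $s$. Hence $w_{t+n}-x_{t+n}\to0$ and $x_{t+n}-S_{i_{t+n}}x_{t+n}\to0$ in $L^2$. Since $x_{t+n}-x_t\to0$ in $L^2$, Lemma 2.4(i) gives

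$$p_0\,\mathbb E\|x_t-S_jx_t\|^2\le\sum_{n=0}^{n_0-1}\mathbb E\|x_t-S_{i_{t+n}}x_t\|^2\to0\qquad(j=1,\dots,N).$$

Thus $\mathbb EU_t\to0$. By Lemma 3.3 and the $L^2$ bound on $x_t$, we have $\Phi_t\to0$ in probability. Being bounded in $L^2$, it tends to zero in $L^1$.

*Step 3.* We prove that $e_t\to0$. Fix $\delta>0$. Choose $t_1$ so that (3.4), (3.8), and $2(n_0+1)M_\delta\beta_t\le c$ hold for $t\ge t_1$. Put $\Pi_t=\prod_{s=t_1}^{t-1}(1+c\beta_s)$, which increases to infinity. Multiply (3.4) at time $s$ by $\Pi_s$ and sum:

$$\Pi_{t+1}e_{t+1}\le e_{t_1}+\frac{4\delta}c\Pi_{t+1}+\sum_{s=t_1}^t\Pi_s\Big(2M_\delta\beta_s\sum_{n=0}^{n_0}D_{s+n}-cD_s\Big).$$

Every $D_s$ with $s\le t$ has a nonpositive total coefficient. The remaining terms are $o(\Pi_{t+1})$, because $\{D_s\}$ is bounded and $\beta_s\to0$. Therefore $\limsup e_t\le4\delta/c$. Letting $\delta\to0$ finishes the proof. □

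*Remark 3.2* If $w_t$ is replaced by $S_{i_t}(x_t+\alpha(x_t-x_{t-1}))$, the same proof works with all terms $g_j$ deleted, and (C2) is not needed. The two formulas agree for affine mappings. So (C2) is a nonlinear effect of extrapolating images.

## 4 Sharpness analysis

All our examples use the data

$$\mathcal H_1=\mathcal H_2=C\ \text{Euclidean},\quad A=0,\quad T=S=F=I,\quad\rho=1,\quad f\equiv u. \tag{4.1}$$

These satisfy the assumptions of Sect. 3 whenever the $S_j$ are nonexpansive and have a common fixed point. In this case $z_t=w_t$, $\Xi=\bigcap_j\mathrm{Fix}(S_j)$, $q^*=P_\Xi u$, and

$$x_{t+1}=\beta_tu+\gamma x_t+(1-\gamma-\beta_t)w_t,\qquad w_t=(1+\alpha)S_{i_t}x_t-\alpha S_{i_t}x_{t-1}. \tag{4.2}$$

We first treat (C1). The equality case uses oscillating weights, a device known for Halpern's iteration; see Suzuki [12].

**Lemma 4.1** *Suppose that $\theta\ge\gamma$, and let $S_1=\dots=S_N=-I$ on $\mathbb R$. There are $u$, admissible weights, and starting points for which (4.2) does not converge to $q^*=0$.*

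*Proof* If $\theta>\gamma$, take $u=0$. Then $Y_t=(-1)^tx_t$ satisfies

$$Y_{t+1}=\big[(1-\gamma-\beta_t)(1+\alpha)-\gamma\big]Y_t+(1-\gamma-\beta_t)\alpha Y_{t-1}.$$

At $\beta_t=0$, the two coefficients are positive with sum $1+2(\theta-\gamma)>1$. If all $\beta_t$ are small and $Y_0=Y_1=1$, it follows that $Y_t\ge1$ for all $t$.

If $\theta=\gamma$, take $u=1$ and $\beta_t=(1-\gamma)k_t$, with $k_t=(t+1)^{-1}$ for even $t$ and $k_t=(t+1)^{-2}$ for odd $t$. Now $(1-\gamma)w_t=\gamma x_{t-1}-x_t$, so $Y_t=(-1)^tw_t$ satisfies $Y_{t+1}=(1-k_t)Y_t+(-1)^tk_t$. Lemma 2.2, applied to $|Y_t-1|$, gives $Y_t\to1$. Hence $x_t\not\to0$. □

The example for (C2) has three blocks of coordinates. The first supplies a signal of size $t^{-2/3}$, which is much larger than $\beta_t\sim1/t$. The second uses this signal to record the recent indices. The third carries the constraint that traps the iterates. The next two lemmas prepare the first two blocks. Write $[s]=\max\{-1,\min\{s,1\}\}$.

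**Lemma 4.2** *Assume (C1), and let $\omega\in(0,1]$ and $\beta_t=1/(t+t_0)<1-\gamma$. Let $\{s_t\}\subset\mathbb R$ be generated by (4.2) with $u=1$ and the single mapping $s\mapsto s-\omega[s]^3/3$. Then $s_t/\bar s_t\to1$, where $\bar s_t=(\beta_t/a)^{1/3}$ and $a=(1-\gamma)\omega/3$.*

*Proof* The mapping is nonexpansive, and its only fixed point is $0$. Theorem 3.1 with $N=1$ gives $s_t\to0$. With $n_t=|s_t|+\bar s_t\to0$, recursion (4.2) becomes

$$s_{t+1}-s_t=(\theta+o(1))(s_t-s_{t-1})+a(\bar s_t^3-s_t^3)+o(n_t^3). \tag{4.3}$$

Let $M=2a/(1-\theta)$. We claim that $|s_t-s_{t-1}|\le Mn_t^3$ for all large $t$. If this holds at a large $t$, then $|s_{t+1}-s_t|\le(M-a+o(1))n_t^3$ and $n_{t+1}=(1+o(1))n_t$, so it holds at $t+1$. If it failed for all large $t$, then (4.3) would give $|s_{t+1}-s_t|\le(\frac{1+\theta}2+o(1))|s_t-s_{t-1}|$. This geometric decay contradicts $|s_t-s_{t-1}|>Mn_t^3\ge M\beta_t/a$. The claim follows.

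Consequently, $s_{t-k}=s_t+o(n_t)$ and $n_{t-k}/n_t\to1$ for each fixed $k$. Iterating (4.3) $k$ times and then letting $k\to\infty$, we find

$$s_{t+1}-s_t=-k_t(s_t-\bar s_t)+o(n_t^3),\qquad k_t:=\frac a{1-\theta}\big(s_t^2+s_t\bar s_t+\bar s_t^2\big).$$

Here $k_t$ is comparable to $n_t^2$, so $k_t\to0$ and $k_t\ge ct^{-2/3}$. Also, $\bar s_t/\bar s_{t+1}=1+o(k_t)$ and $n_t\le|s_t-\bar s_t|+2\bar s_t$. Hence $Y_t=|s_t/\bar s_t-1|$ satisfies $Y_{t+1}\le(1-k_t/2)Y_t+o(k_t)$ for large $t$, and Lemma 2.2 applies. □

Approximating a function of the past by stable linear filters is a familiar idea in systems theory [13]. Here the filters are constrained by (4.2). They still suffice, because (C1) makes the transfer function of the scheme injective.

For $\xi=(\xi(1),\dots,\xi(d))\in\mathbb R^d$, put $\Sigma\xi=(\xi(2),\dots,\xi(d),0)$. Given a word $W=(W_1,\dots,W_m)$ and $t>m$, let $m_t$ be the number of positions in which $(i_{t-m},\dots,i_{t-1})$ agrees with $W$.

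**Lemma 4.3** *Assume (C1). Let $\omega\in(0,1]$, $\delta>0$, and a word $W$ of length $m\ge1$ be given. There are $d\ge1$, $c_2>0$, and $b_1,\dots,b_N\in\mathbb R^d$ with $\|b_k\|\le1/2$ that have the following property. With $B=(1-\omega)I+\frac\omega2\Sigma$, for every index sequence the solution of*

$$\hat\xi_0=\hat\xi_1=0,\qquad\hat\xi_{t+1}=\gamma\hat\xi_t+(1-\gamma)\big[B\big((1+\alpha)\hat\xi_t-\alpha\hat\xi_{t-1}\big)+\omega b_{i_t}\big] \tag{4.4}$$

*satisfies $|\hat\xi_t(1)/c_2-m_t|\le\delta$ for all $t>m$.*

*Proof* For complex $|z|<1/\gamma$, put

$$H_0(z)=\frac{(1-\gamma)z}{1-\gamma z},\qquad H(z)=(1+\alpha-\alpha z)H_0(z)=(1-\gamma)z\Big[1+\alpha+\frac{(\gamma-\theta)z}{1-\gamma z}\Big].$$

The Taylor coefficients of $H$ are nonnegative and $H(1)=1$, so $|H|\le1$ on the closed unit disc. A direct calculation gives

$$H(z)-H(z')=\frac{(1-\gamma)(z-z')\big[\gamma-\theta+\alpha(1-\gamma z)(1-\gamma z')\big]}{\gamma(1-\gamma z)(1-\gamma z')}.$$

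The numbers $1-\gamma z$ and $1-\gamma z'$ have positive real parts, so their product is not a negative real number. Since $\gamma>\theta$, the bracket does not vanish. Thus $H$ is injective on $|z|<1/\gamma$.

Choose an open disc $\mathbb D$ centered at $0$, with radius in $(1,1/\gamma)$, on which $(1-\omega)|H|<1$. On $\mathbb D$, set

$$K=\frac{\omega H/2}{1-(1-\omega)H},\qquad V=\frac{\omega H_0}{1-(1-\omega)H}.$$

Then $K$ is holomorphic and injective, and the only zero of $V$ is a simple one at $0$. In formal power series, (4.4) reads

$$(I-K\Sigma)\sum_t\hat\xi_tz^t=V\sum_{t\ge1}b_{i_t}z^t.$$

Associate with $b_k$ the polynomial $P_k(y)=\sum_{n=1}^db_k(n)y^{n-1}$, and write $V(z)P_k(K(z))=\sum_{n\ge1}c_{k,n}z^n$. Expanding $(I-K\Sigma)^{-1}$ gives

$$\hat\xi_t(1)=\sum_{n=1}^{t-1}c_{i_{t-n},n}. \tag{4.5}$$

Let $\Psi_k(z)=\sum_{n=1}^m\mathbf 1_{\{W_{m+1-n}=k\}}z^n$, and denote its coefficients by $c^*_{k,n}$. Then $m_t=\sum_{n=1}^{t-1}c^*_{i_{t-n},n}$.

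The function $(\Psi_k/V)\circ K^{-1}$ is holomorphic on the simply connected domain $K(\mathbb D)$. By Lemma 2.3, we can choose polynomials $P_k$ so that $V\cdot(P_k\circ K)$ is arbitrarily close to $\Psi_k$ on a fixed circle $|z|=R>1$ in $\mathbb D$. Since $K$, $V$, and $\Psi_k$ have real Taylor coefficients, replacing the coefficients of $P_k$ by their real parts does not increase the error. By Cauchy's estimates, we may therefore arrange that $\sum_{k,n}|c_{k,n}-c^*_{k,n}|\le\delta$.

Take $d$ larger than all the degrees, and multiply all $P_k$ by a number $c_2>0$ so small that $\|b_k\|\le1/2$. The conclusion follows from (4.5). □

**Theorem 4.1** *Let $\{i_t\}$ be a finite-state order. Suppose that (C1) holds and (C2) fails, and let $\omega\in(0,1]$. There is a finite-dimensional problem of the form (4.1), with $\omega$-averaged mappings $S_1,\dots,S_N$ and $\|q^*\|=1$, that has the following property. If $\beta_t=1/(t+t_0)$ with $t_0$ sufficiently large and $x_0=x_1=(r_0,0,\dots,0)$, then Algorithm 3.1 satisfies*

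$$\lim_{r_0\to+\infty}\mathbb P(x_t\to0)=1.$$

*Proof* Choose $W$ and $j$ with $\Delta:=\alpha p(W{*}j)-(1+\alpha)p(Wj)>0$. By stationarity, $W$ has length $m\ge1$. Apply Lemma 4.3 with

$$\delta=\min\Big\{\frac1{10},\frac{\Delta}{40(1+2\alpha)}\Big\}.$$

Choose $\vartheta\in(0,1/4)$ so small that $\Lambda:=(1-2\vartheta)^{-2}$ satisfies $\theta\Lambda<1$ and $\alpha\Lambda\le1+\alpha$. Then choose $c_*\in(0,4/5)$ with

$$(\theta\vartheta+c_*)\Lambda+c_*<\vartheta. \tag{4.6}$$

Fix any $t_0>0$ with $\beta_1<\min\{c_*,1-\gamma\}$.

*Step 1.* We define the mappings. Put $\psi(v)=c_*(\min\{v_+,1\})^{5/4}$, where $v_+=\max\{v,0\}$, and $h(s)=[s]^2/2$. On $\mathbb R\times\mathbb R^d\times\mathbb R$, let

$$S_k'(r,\xi,s)=\Big(r-\mathbf 1_{\{k=j\}}\psi(r+\xi(1)),\ \ \tfrac12\Sigma\xi+h(s)b_k,\ \ s-\tfrac13[s]^3\Big),$$

and $S_k=(1-\omega)I+\omega S_k'$.

To see that $S'_k$ is nonexpansive, take two points whose difference is $(\tilde r,\tilde\xi,\tilde s)$. Let $\tilde h$ be the difference of their $h$-values. We bound the squared difference of their images block by block.

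- The function $\psi$ is nondecreasing and 1-Lipschitz. So the first components differ by a convex combination of $\tilde r$ and $-\tilde\xi(1)$, whose square is at most $\tilde r^2+\tilde\xi(1)^2$.
- The second block contributes at most $\frac12\|\Sigma\tilde\xi\|^2+\frac12\tilde h^2$.
- The curve $s\mapsto(s-[s]^3/3,h(s))$ has speed at most one, since $(1-s^2)^2+s^2\le1$ for $|s|\le1$. So the third block contributes at most $\tilde s^2-\tilde h^2$.

The sum is at most $\tilde r^2+\|\tilde\xi\|^2+\tilde s^2$, as required.

The common fixed point set is $\Xi=\{(r,0,0):r\le0\}$. We take $u=(-1,0,1)$, so that $q^*=(-1,0,0)$. Write $x_t=(r_t,\xi_t,s_t)$. Neither $s_t$ nor $\xi_t$ depends on $r_0$. All $O$ and $o$ estimates below are uniform in $r_0$ and in the realization of the order.

*Step 2.* We show that $\xi_t(1)$ records $m_t$. By Lemma 4.2, $h(s_t)/h_t\to1$, where $h_t=\bar s_t^2/2$. Also $h_{t+1}/h_t\to1$. Hence $\xi_t/h_t$ satisfies the recursion in (4.4) with all coefficients perturbed by $o(1)$.

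Since $\|B\|<1$ and the dimension is finite, (3.3) shows that $\mathcal M_B$ has norm $q<1$ with respect to $\sqrt Q$. So $\{\hat\xi_t\}$ is bounded. The $\sqrt Q$-distance $Y_t$ between $(\xi_t/h_t,\xi_{t-1}/h_{t-1})$ and $(\hat\xi_t,\hat\xi_{t-1})$ then obeys $Y_{t+1}\le(q+o(1))Y_t+o(1)$, and thus tends to zero. Put $a_t=c_2h_t$, a positive multiple of $(t+t_0)^{-2/3}$. We obtain

$$s_t\to0,\qquad\xi_t\to0,\qquad|\xi_t(1)/a_t-m_t|\le2\delta\quad\text{for large }t. \tag{4.7}$$

*Step 3.* We bound the speed of $r_t$. With $\psi_t=\psi(r_t+\xi_t(1))$, recursion (4.2) gives

$$r_{t+1}-r_t=\theta_t(r_t-r_{t-1})+\varphi_t-\beta_t(1+r_t), \tag{4.8}$$

where $\theta_t=(1-\gamma-\beta_t)\alpha\in(0,\theta)$ and

$$\varphi_t=(1-\gamma-\beta_t)\,\omega\,\mathbf 1_{\{i_t=j\}}\big[\alpha\psi_{t-1}-(1+\alpha)\psi_t\big].$$

By (C1), $|\varphi_t|\le\max\{\psi_{t-1},\psi_t\}$.

Put $\Gamma_t=|r_t|+(m+1)a_t$ and $\Theta(v)=\min\{v,v^{5/4}\}$. Let $t_1$ be large. By (4.7) and $\beta_t=o(a_t^{5/4})$, we have for $t\ge t_1-1$

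$$\psi_t\le c_*\Theta(\Gamma_t),\qquad\beta_t|1+r_t|\le c_*\Theta(\Gamma_t),\qquad a_{t+1}\ge(1-\vartheta)a_t.$$

We claim that, if $r_0$ is large enough in terms of $t_1$, then $r_{t_1}>0$ and

$$|r_{t+1}-r_t|\le\vartheta\,\Theta(\Gamma_t)\quad\forall t\ge t_1-1. \tag{4.9}$$

Since $\varphi_t$ is bounded, $r_t/r_0\to\bar r_t$ as $r_0\to\infty$ for each fixed $t$, uniformly in the order. Here $\bar r_0=\bar r_1=1$ and $\bar r_{t+1}-\bar r_t=\theta_t(\bar r_t-\bar r_{t-1})-\beta_t\bar r_t$. By (4.6), $\theta\vartheta/(1-\vartheta)+c_*<\vartheta$. Induction therefore gives $\bar r_t>0$ and $|\bar r_{t+1}-\bar r_t|<\vartheta\bar r_t$. For large $r_0$, this proves $r_{t_1}>0$ and (4.9) at $t=t_1-1$.

If (4.9) holds at $t-1$, then

$$\Gamma_t\ge(1-2\vartheta)\Gamma_{t-1}, \tag{4.10}$$

so $\Theta(\Gamma_{t-1})\le\Lambda\Theta(\Gamma_t)$. Now (4.8) gives $|r_{t+1}-r_t|\le[(\theta\vartheta+c_*)\Lambda+c_*]\Theta(\Gamma_t)$. By (4.6), the claim follows.

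*Step 4.* We show that, with high probability, $r_t\ge-ma_t$ for all $t\ge t_1$. Let $\chi_t=\mathbf 1_{\{m_t=m\}}$ and

$$Z_t=\mathbf 1_{\{i_t=j\}}\big[\alpha\chi_{t-1}-(1+\alpha)\chi_t\big].$$

Then $\mathbb EZ_t=\Delta$. Put $l_t=\lceil t^{1/12}\rceil$, and let $\mathcal E$ be the event that $\sum_{n=t+1}^{t+l_t}Z_n\ge\Delta l_t/2$ for all $t\ge t_1$. By Lemma 2.4(ii), $\mathbb P(\mathcal E)\to1$ as $t_1\to\infty$. From now on we work on $\mathcal E$.

Put $\varrho_t=r_t/a_t+m-\frac12$, so that $\varrho_{t_1}>0$. Suppose that $\varrho_t\ge0>\varrho_{t+1}$ for some $t\ge t_1$, and write $l=l_t$. Then $r_t\ge-ma_t$. Since $r_{t+1}<0$, inequality (4.9) also gives $r_t\le\vartheta\Gamma_t$. Hence $\Gamma_t\le2(m+1)a_t$.

Because $la_t^{5/4}=o(a_t)$, induction using (4.9) yields $\Gamma_n\le3(m+1)a_t$ and

$$|r_{n+1}-r_n|=O(a_t^{5/4})\qquad(t\le n\le t+l).$$

Moreover, $a_n/a_t=1+O(l/t)$. So $\varrho_n$ varies by $o(1)$ on $t\le n\le t+l+1$. As it changes sign there, we have $|\varrho_n|\le\delta$ on this interval, provided $t_1$ is large.

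By (4.7), $(r_n+\xi_n(1))/a_n$ is then within $3\delta$ of $m_n-m+\frac12$. Thus $\psi_n=0$ if $\chi_n=0$. If $\chi_n=1$, the ratio of $\psi_n$ to $c_*(a_n/2)^{5/4}$ lies between $(1-6\delta)^{5/4}$ and $(1+6\delta)^{5/4}$, and so within $9\delta$ of $1$. Consequently, for $t<n\le t+l$,

$$\varphi_n\ge(1-\gamma)\omega c_*(a_t/2)^{5/4}\big[Z_n-10(1+2\alpha)\delta\big].$$

The choice of $\delta$ and the definition of $\mathcal E$ give $\sum_{n=t+1}^{t+l}\varphi_n\ge c\,l\,t^{-5/6}$ with a constant $c>0$. Summing (4.8) over the same range, we obtain

$$(1-\theta)(r_{t+l+1}-r_t)=\sum_{n=t+1}^{t+l}\varphi_n+O(t^{-5/6})+O(l/t)\ge\tfrac c2\,l\,t^{-5/6}.$$

On the other hand, $a_t-a_{t+l+1}=O(lt^{-5/3})$. Hence $a_{t+l+1}\varrho_{t+l+1}\ge a_t\varrho_t\ge0$.

Every excursion of $\varrho$ below zero therefore ends, and during it $\varrho\ge-\delta$. This proves $r_t\ge-ma_t$ for all $t\ge t_1$.

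*Step 5.* We show that $\limsup r_t\le0$. Fix $v>0$, and let $t$ be large with $r_t\ge v$. By (4.7) and (4.10),

$$r_{t-1}+\xi_{t-1}(1)\le\Gamma_{t-1}\le\big(\Lambda^{1/2}+o(1)\big)\big(r_t+\xi_t(1)\big).$$

Since $\psi(yv')\le y^{5/4}\psi(v')$ for $y\ge1$, we get $\psi_{t-1}\le\Lambda\psi_t$. Hence $\varphi_t\le0$, and (4.8) gives $r_{t+1}-r_t\le\theta(r_t-r_{t-1})_+-\beta_t$. So, if $t'$ is large and $r_n\ge v$ for $t'\le n\le t$, then

$$r_{t+1}\le r_{t'}+\frac\theta{1-\theta}(r_{t'}-r_{t'-1})_+-\sum_{n=t'}^t\beta_n.$$

As $\sum\beta_n=\infty$, every such stretch ends. When a new one begins at a large time $t'$, we have $-ma_{t'-1}\le r_{t'-1}<v$. Then (4.9) gives $r_{t'}-r_{t'-1}\le v$. It follows that $\limsup r_t\le(2+\frac\theta{1-\theta})v$, and $v$ was arbitrary.

By (4.7) and Steps 4 and 5, $x_t\to0$ on $\mathcal E$ whenever $r_0$ is large in terms of $t_1$. Since $\mathbb P(\mathcal E)\to1$ as $t_1\to\infty$, the theorem is proved. □

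**Theorem 4.2** *Fix $\alpha>0$, $\gamma\in(0,1)$, and a finite-state order on $N$ letters. The following are equivalent:*

(i) *Algorithm 3.1 satisfies $\mathbb E\|x_t-q^*\|^2\to0$ for every problem obeying the assumptions of Sect. 3, all admissible weights, all choices of the remaining parameters, and all starting points;*

(ii) *conditions (C1) and (C2) hold.*

*Proof* Theorem 3.1 shows that (ii) implies (i). If (C1) fails, use Lemma 4.1. If (C1) holds and (C2) fails, Theorem 4.1 and Fatou's lemma give an example with $\liminf\mathbb E\|x_t-q^*\|^2>0$. □

**Corollary 4.1** *Let $\alpha>0$ and $\gamma\in(0,1)$.*

(a) *For a stationary irreducible Markov order with transition matrix $P$, statement (i) of Theorem 4.2 holds if and only if $\alpha<\gamma/(1-\gamma)$ and $\alpha P^2\le(1+\alpha)P$ entrywise.*

(b) *For independent, identically distributed indices with full support, it holds if and only if $\alpha<\gamma/(1-\gamma)$.*

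(c) *If some word has probability zero under a finite-state order, it fails for all $\alpha$ and $\gamma$. For $N\ge2$, this covers every periodic order and random reshuffling.*

*Proof* For a Markov order and a word $W$ of probability $p(W)$ ending in $k$, we have $p(Wj)=p(W)P_{kj}$ and $p(W{*}j)=p(W)(P^2)_{kj}$. This gives (a). In case (b), $P^2=P$.

For (c), let $Wj$ be a shortest word of probability zero. Then $W$ has length $m\ge1$ and positive probability. Put $p_n=\mathbb P((i_1,\dots,i_m)=W,\ i_{m+n}=j)$, so that $p_1=0$. If (C2) held, summing it over all extensions of $W$ by $n-1$ letters would give $\alpha p_{n+1}\le(1+\alpha)p_n$. Then $p_n=0$ for all $n\ge1$, contrary to Lemma 2.4(i). In a periodic or reshuffled order with $N\ge2$, a sufficiently long constant word has probability zero. □

*Remark 4.1*

(i) Stationarity gives periodic and reshuffled orders a random initial phase. Prescribing the phase means conditioning on an event of positive probability. The conclusions of Theorems 3.1 and 4.1 are preserved under such conditioning.

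(ii) The order can impose a threshold strictly between the two extremes. Let $N=2$ and $\gamma=1/2$, and switch the index with probability $9/10$ at each step. By Corollary 4.1(a), the exact range is $0<\alpha\le5/36$. Under independent sampling, it is $0<\alpha<1$.

(iii) The theorem of [4] requires $\alpha_t\|x_t-x_{t-1}\|=o(\beta_t)$. With independent sampling and constant $\gamma\ge1/2$, Theorem 3.1 gives mean-square convergence for every constant $\alpha\in(0,1)$ without this requirement.

(iv) Condition (C1) is the known bound for extrapolated iterates. Its tightness for iterations without a viscosity term was examined numerically in [8], using rotations. The new ingredient here is (C2), which by Remark 3.2 no affine example can detect. Sampling is also known to affect stochastic extragradient methods [14, 15]. Those works concern other iterations and compare particular sampling rules. We know of no earlier necessary and sufficient condition on the order for extrapolated images.

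(v) Since $\omega$ is arbitrary in Theorem 4.1, no fixed under-relaxation of the mappings restores the convergence guarantee when (C1) holds and (C2) fails. We do not treat variable $\alpha_t$ and $\gamma_t$, orders that are not finite-state, or almost sure convergence in Theorem 3.1.

## 5 A planar example

For the cyclic order, two half-planes already produce a wrong limit. In this example the steps have size $O(\beta_t)$. It therefore shows that the hypothesis $\varepsilon_t=o(\beta_t)$ of [4] cannot be weakened to $\varepsilon_t\le c\beta_t$, however small $c>0$ and $\alpha>0$ are.

**Theorem 5.1** *Let $\gamma\in(0,1)$ and $\alpha\in(0,1)$ satisfy (C1), and let $c>0$. There are a problem of the form (4.1), in which $S_1$ and $S_2$ are projections onto half-planes in $\mathbb R^2$, a number $t_0$, and a nonempty open set of starting pairs with the following property. Algorithm 1.1, run with $\gamma_t=\gamma$, $\beta_t=1/(t+t_0)$, any $\varepsilon_t\ge c\beta_t$, and $\alpha_t=\bar\alpha_t$, converges to a point different from $q^*$.*

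*Proof* Take unit vectors $n_1,n_2$ with $\langle n_1,n_2\rangle=1/2$. Let $S_k$ be the projection onto $\{x:\langle n_k,x\rangle\le0\}$. Put $\vartheta=\theta/8$, $\bar u=(n_1-\vartheta n_2)/2$, and $u=\varsigma\bar u$, where $\varsigma>0$ is chosen below. The vector $u$ is not a nonnegative combination of $n_1$ and $n_2$. Hence $q^*=P_\Xi u\ne0$.

On the open cone $\mathcal K=\{x:\langle n_1,x\rangle>0,\ \langle n_2,x\rangle>0\}$, the mapping $S_k$ agrees with the orthogonal projection $B_k$ onto the line $n_k^\perp$. Consider the recursion

$$Y_{t+1}=\bar u+\gamma Y_t+(1-\gamma)B_{i_t}\big(Y_t+\alpha(Y_t-Y_{t-1})\big), \tag{5.1}$$

where $i_t=1$ for odd $t$ and $i_t=2$ for even $t$. Put $e=(n_1+\vartheta n_2)/(2(1+\theta))$, and define $b\in\mathbb R^2$ by

$$(1-\gamma)\langle n_1,b+(1+\alpha)e\rangle=1,\qquad(1-\gamma)\langle n_2,b-\alpha e\rangle=-\vartheta.$$

Let $\bar Y_t=b+e$ for odd $t$ and $\bar Y_t=b$ for even $t$. For this sequence, (5.1) reduces to $(1+\theta)e=n_1-\bar u$ and $(1+\theta)e=\bar u+\vartheta n_2$. Both identities hold, so $\{\bar Y_t\}$ solves (5.1).

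We have $0<\langle n_1,e\rangle<1$ and $\langle n_2,e\rangle>1/8$. Together with (C1), this gives

$$(1-\gamma)\langle n_1,b\rangle=1-(1-\gamma)(1+\alpha)\langle n_1,e\rangle>0,\qquad(1-\gamma)\langle n_2,b\rangle=\theta\langle n_2,e\rangle-\vartheta>0.$$

So both $b$ and $b+e$ lie in $\mathcal K$.

By (3.3), $\mathcal M_{B_k}$ does not increase $Q$, and it preserves $Q(x,x')$ only if $x=x'\in n_k^\perp$. Such a pair is fixed by $\mathcal M_{B_k}$. Since $n_1^\perp\cap n_2^\perp=\{0\}$, the product $\mathcal M_{B_2}\mathcal M_{B_1}$ is a strict contraction for $\sqrt Q$.

Now let $\{x_t\}$ be generated by Algorithm 1.1, and put $Y_t=x_t/(\varsigma\beta_t)$, with $\beta_0=1/t_0$. Let $\delta_t$ be the $\sqrt Q$-distance between $(Y_t,Y_{t-1})$ and $(\bar Y_t,\bar Y_{t-1})$. There are $\delta,M>0$, independent of $\varsigma$ and of $t_0\ge1$, such that $\delta_t\le\delta$ implies

$$x_t,x_{t-1}\in\mathcal K\qquad\text{and}\qquad\|x_t-x_{t-1}\|\le M\varsigma\beta_t.$$

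Choose $\varsigma$ with $\alpha M\varsigma\le c$. Then $\delta_t\le\delta$ also implies $\bar\alpha_t=\alpha$, and $Y_{t+1}$ satisfies (5.1) up to an error $O(\beta_t)$. As long as these distances remain at most $\delta$, we thus have, for odd $t$,

$$\delta_{t+1}\le\delta_t+M'\beta_t,\qquad\delta_{t+2}\le q\delta_t+M'\beta_t,$$

with constants $q<1$ and $M'$ independent of $t_0$.

Choose $t_0$ so that $\beta_1<1-\gamma$ and $M'\beta_1\le(1-q)\delta/2$. On the open set of starting pairs with $\delta_1<\delta/2$, induction gives $\delta_t\le\delta/2$ for odd $t$ and $\delta_t\le\delta$ for even $t$. Therefore $x_t=O(\beta_t)$, and $x_t\to0\ne q^*$. □
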